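\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Ordering and Crossing Points in a Wigner--Poisson Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-level kernel $(\beta/2\pi)\sin(\pi x)/\sinh(\beta x/2)$ leads from Wigner statistics at $\beta=0$ to Poisson statistics at $\beta=\infty$. We ask whether this transition is monotone, and whether its spacing curves pass through a common point. From an exact evolution equation in $\beta$ we show that the number of levels in any bounded set, and the spacings of every order, increase in the convex order. So does every nonnegative, bounded, compactly supported linear statistic, when summed over two or more independent spectra. The joint density of any number of consecutive spacings is log-concave, so that for finite $\beta$ the spacing curve cuts the Poisson curve exactly twice. There is no common crossing point. Only finitely many curves pass through any point with $s>0$, and for large $\beta$ the upper crossing with the Poisson curve is at $s=2-1.0975\ldots/\beta+O(\beta^{-2})$.
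\end{abstract}

The levels of a disordered conductor lose their correlations as the disorder is increased, and the distribution $P(s)$ of nearest neighbor spacings passes from the Wigner form to the Poisson form $e^{-s}$. In numerical work the intermediate curves appear to run through a single point close to $s=2$ \cite{Sh}. A solvable description of such a transition is provided by the two-level kernel
\begin{equation}\label{kernel}
K_\beta(x-y)=\frac{\beta}{2\pi}\,\frac{\sin\pi(x-y)}{\sinh(\beta(x-y)/2)},
\end{equation}
obtained from the $q$-Hermite unitary ensemble in ref.~\cite{MCIN}. Blecken, Chen and Muttalib \cite{BCM} worked out its number variance, $\Delta_3$ statistics and correlation hole. In comparing with the numerical data they referred to a point at which all the spacing curves of the model cross. The kernel has since become a standard model of critical statistics \cite{KM}, it has appeared in the representation theory of the infinite symmetric group \cite{BO}, and its spacing distribution has been expressed through a Painlev\'e VI transcendent \cite{Ni}.

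These results concern one value of $\beta$ at a time. The inequalities for full distributions that we know of involve only the two ends of the transition. Level counts of a determinantal process fluctuate less than Poisson counts \cite{BY}. At the Wigner end the spacings have log-concave distributions \cite{BKM,Jo}, but the proof uses the Vandermonde form of the joint density, which is not available for Eq.~\eqref{kernel}. As far as we know, it has not been asked whether the common crossing point exists, or whether the full distributions change monotonically with $\beta$.

In the present work we first derive an exact equation for the change of all correlation functions with $\beta$, and use it to show that the transition is monotone. We then obtain the level sequence as a limit of one row of an array of interlacing levels, which proves log-concavity throughout the transition. Finally we count the crossings with the Poisson curve and show that they move with $\beta$. The $q$-Hermite matrix ensemble itself departs from Eq.~\eqref{kernel} at large $\beta$, where it crystallizes \cite{BBP}. Our results refer to the level sequence defined by Eq.~\eqref{kernel}, and they cover in particular the range $0\le\beta<2\pi^2$ given in ref.~\cite{BCM}.

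For $\beta>0$ the Fourier transform of the kernel is
\begin{equation}\label{symbol}
\hat K_\beta(k)=\frac{\sinh\mu}{\cosh(2\pi k/\beta)+\cosh\mu},\qquad \mu=\frac{2\pi^2}{\beta},
\end{equation}
so that $0\le K_\beta\le\tanh(\mu/2)<1$ as an operator. There is therefore a stationary level sequence of unit density with correlation functions $\rho_n=\det[K_\beta(x_i-x_j)]_{i,j\le n}$ \cite{So}. By $\beta=0$ we mean the sine kernel, and by $\beta=\infty$ the Poisson sequence. For any such kernel $K$, the probability density for levels at $x_0<\dots<x_m$ with no others in between is
\begin{equation}\label{J}
J(K;x_0,\dots,x_m)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{[x_0,x_m]^n}\rho_{m+1+n}(x_0,\dots,x_m,y)\,dy .
\end{equation}
Hadamard's inequality gives $0\le\rho_n\le K(0)^n$. Hence $J$ is bounded in terms of $m$, $K(0)$ and $x_m-x_0$, and is continuous under locally uniform convergence of $K$. At unit density $J$ is the joint density of $m$ consecutive spacings. We write $S_m$ for their sum, $P_\beta(s)$ for the density of $S_1$, and $n(B)$ for the number of levels in a set $B$.

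A random variable $X$ precedes $Y$ in the convex order if $\av{\phi(X)}\le\av{\phi(Y)}$ for every convex $\phi$. For nonnegative variables with the same finite mean, it is enough to check this for all $\phi(x)=(t-x)_+$ with $t\ge0$, or for all $\phi(x)=(x-t)_+$ \cite{SS}. Our results are the following.

\medskip\noindent
(A) \emph{As $\beta$ goes from $0$ to $\infty$, the count $n(B)$ increases in the convex order for every bounded Borel set $B$, and so does $S_m$ for every $m\ge1$. The same holds for the linear statistic $\sum_jf(x_j)$ summed over $\nu\ge2$ independent spectra, whenever $f\ge0$ is bounded and measurable with bounded support.}

\medskip\noindent
(B) \emph{For every $0\le\beta<\infty$ and $m\ge1$, the joint density of $m$ consecutive spacings is log-concave.}

\medskip\noindent
(C) \emph{For $0\le\beta<\infty$ the equation $P_\beta(s)=e^{-s}$ has exactly two solutions $s_-<s_+$. As $\beta\to\infty$, $s_-\to0$ and}
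\begin{equation}\label{splus}
s_+=2-\frac{c_*}{\beta}+O(\beta^{-2}),\qquad c_*=\frac{\pi^2}{3}-\frac{18\zeta(3)}{\pi^2}=1.0975\ldots
\end{equation}
\emph{For any given $s>0$ and $p$, only finitely many $\beta\ge0$ satisfy $P_\beta(s)=p$.}
\medskip

We begin with the evolution equation. For $\beta>0$ and real $z$ put
$$
A_z(x)=\tanh\frac{\beta(x-z)}2,\qquad u_z(x)=\frac{e^{i\pi x}}{\cosh(\beta(x-z)/2)},\qquad v_z=\overline{u_z}.
$$
With $d=\beta(x-y)/2$, the addition formula for $\tanh$ reads $1-A_z(x)A_z(y)=[A_z(x)-A_z(y)]\coth d$. The integral of this expression over $z$ is $(4/\beta)\,d\coth d$, which equals $4/\beta$ when $x=y$. Therefore
$$
\int[A_z(x)-A_z(y)]^2dz=\frac8\beta(d\coth d-1).
$$
On the other hand $\partial_\beta K_\beta=-\beta^{-1}(d\coth d-1)K_\beta$. Fix points $x_1,\dots,x_n$, and regard $K=K_\beta$ as an $n\times n$ matrix, $A_z$ as a diagonal matrix and $u_z,v_z$ as vectors. Then
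\begin{equation}\label{comm}
\partial_\beta K=-\frac18\int[A_z,[A_z,K]]\,dz,\qquad
H_z:=i[A_z,K]=\frac{\beta}{4\pi}\,(u_zu_z^*-v_zv_z^*).
\end{equation}
The second identity holds because $A_z(x)-A_z(y)=|u_z(x)u_z(y)|\sinh d$ cancels the denominator of the kernel. That $H_z$ has rank at most two is the special feature of Eq.~\eqref{kernel}.

The determinant of $e^{i\epsilon A_z}Ke^{-i\epsilon A_z}$ does not depend on $\epsilon$. Differentiating twice at $\epsilon=0$ gives $\det'([A_z,[A_z,K]])=\det''(H_z,H_z)$, where the primes denote directional derivatives at $K$. A determinant is affine along any rank one direction, so only the cross term survives on the right. Let $\partial_u\partial_v$ denote the coefficient of $\epsilon\epsilon'$ when $K$ is replaced by $K+\epsilon uu^*+\epsilon'vv^*$. We obtain
\begin{equation}\label{flowrho}
\partial_\beta\rho_n=\frac{\beta^2}{64\pi^2}\int\partial_{u_z}\partial_{v_z}\rho_n\,dz .
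\end{equation}
Thus an increase of $\beta$ acts as a second difference, in which a right moving and a left moving wave packet are added at the same place. (To lowest order in $\beta$ this corresponds to a known identity for the leading finite size correction in the circular unitary ensemble \cite{FS}.)

Now let $0\le\gamma(x)\le1$ vanish outside a bounded interval $I$, and consider the Fredholm determinant
$$
D=\Big\langle\prod_j(1-\gamma(x_j))\Big\rangle=\det(1-\gamma K)
$$
on $L^2(I)$. By Hadamard's inequality the integrand in Eq.~\eqref{flowrho} is bounded on $I^n$ by $C^n\sup_I|u_z|^4$, which decays exponentially in $z$. We may therefore sum the Fredholm series under the integral. Let $R=(1-\gamma K)^{-1}\gamma$, a self-adjoint operator. The formula for a rank two perturbation of a determinant gives
\begin{equation}\label{flow}
\partial_\beta D=\frac{\beta^2}{64\pi^2}\int D\det\mathsf R_z\,dz,\qquad
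\mathsf R_z=\begin{pmatrix}(u_z,Ru_z)&(u_z,Rv_z)\\(v_z,Ru_z)&(v_z,Rv_z)\end{pmatrix}.
\end{equation}

We now prove (A). None of the means involved depends on $\beta$. The correlation functions converge boundedly almost everywhere as $\beta\to0$ or $\infty$, so the laws of the counts and of the linear statistics converge. For these it suffices to compare values $0<\beta<\beta'<\infty$.

Take $\gamma=(1-w)1_B$ with $0\le w<1$, so that
$$
\frac{D}{(1-w)^2}=\frac{\av{w^{n(B)}}}{(1-w)^2}=\sum_{m\ge1}w^{m-1}\av{(m-n(B))_+}.
$$
Let $p_j\in[0,1)$ be the eigenvalues of $K$ restricted to $B$, and let $u_j,v_j$ be the components of $u_z,v_z$ in an orthonormal eigenbasis of $L^2(B)$. In this basis $R$ is diagonal, with entries $(1-w)/(1-p_j+p_jw)$. By the Cauchy--Binet formula,
\begin{equation}\label{count}
\frac{D\det\mathsf R_z}{(1-w)^2}=\sum_{i<j}|u_iv_j-u_jv_i|^2\prod_{l\ne i,j}(1-p_l+p_lw).
\end{equation}
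All Taylor coefficients of the right hand side are nonnegative. Integrating Eq.~\eqref{flow} from $\beta$ to $\beta'$ shows that every $\av{(m-n(B))_+}$ increases. Since $n(B)$ is an integer, this is the convex order.

To pass to the spacings, label the levels in increasing order. Almost surely the number of indices $j$ with $x_j<0$ and $x_{j+m}>s$ is $(m-n([0,s]))_+$. By stationarity the mean of this number is $\av{(S_m-s)_+}$. Thus
\begin{equation}\label{palm}
\av{(S_m-s)_+}=\av{(m-n([0,s]))_+},
\end{equation}
and $S_m$ increases in the convex order on the whole range $0\le\beta\le\infty$. For $m=1$ the right hand side is the probability $E_\beta(s)$ of an empty interval. It increases strictly for every $s>0$, because $u_z$ and $v_z$ are linearly independent on $[0,s]$ and so Eq.~\eqref{count} is positive at $w=0$.

For a linear statistic $F=\sum_jf(x_j)$ we take $\gamma=1-e^{-\tau f}$ with $\tau>0$, so that
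$$
D=\av{e^{-\tau F}}=\tau\int_0^\infty e^{-\tau t}\Pr(F\le t)\,dt .
$$
In place of a diagonalization we use the following theorem \cite{Go}: if $0\le K\le K'<1$ are trace class operators on $L^2(I)$, the two determinantal processes can be coupled so that the first is contained in the second. Let $c\in\mathbb C^2$, $\psi=c_1u_z+c_2v_z$ and $K'=K+\epsilon\psi\psi^*$. This is admissible for small $\epsilon>0$, since $\|K\|<1$. The two Fredholm determinants differ by exactly $\epsilon D\,(\psi,R\psi)$, whence
$$
\frac{D}{\tau}\,c^*\mathsf R_zc=\frac1\epsilon\int_0^\infty e^{-\tau t}\,\big[{\Pr}_K(F\le t)-{\Pr}_{K'}(F\le t)\big]\,dt .
$$
The bracket is bounded and right continuous, and it is nonnegative because $f\ge0$. By polarization and uniqueness of the Laplace transform, $D\mathsf R_z/\tau$ is the Laplace transform of a bounded function $\mathsf M(t)$ whose values are positive semidefinite $2\times2$ matrices. For $2\times2$ matrices the adjugate is linear and preserves positivity. Hence
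\begin{equation}\label{mixed}
\frac{D^2\det\mathsf R_z}{\tau^2}=\frac12\int_0^\infty\!\!\int_0^\infty e^{-\tau(t+t')}\,{\rm tr}\big[\mathsf M(t)\,{\rm adj}\,\mathsf M(t')\big]\,dt\,dt'
\end{equation}
is completely monotone in $\tau$. So is $D^{\nu-2}$ for an integer $\nu\ge2$. Complete monotonicity is preserved by products, positive combinations and pointwise limits. Multiplying Eq.~\eqref{flow} by $\nu D^{\nu-1}/\tau^2$ and integrating, we see that $(D_{\beta'}^\nu-D_\beta^\nu)/\tau^2$ is completely monotone. If $F_\nu$ is the sum of $\nu$ independent copies of $F$, this is the Laplace transform of the continuous function $\av{(t-F_\nu)_+}_{\beta'}-\av{(t-F_\nu)_+}_\beta$. By Bernstein's theorem that function is nonnegative, which completes the proof of (A).

The condition $f\ge0$ cannot be dropped. Indeed $\partial_\beta\rho_2(x,y)$ vanishes at $x=y$ and is positive at $x-y=1/2$. The variance therefore decreases with $\beta$ when $f$ consists of two sufficiently narrow bumps of opposite sign, a distance $1/2$ apart.

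We turn to (B). From Eq.~\eqref{symbol},
\begin{equation}\label{product}
\frac{\hat K_\beta(k)}{1-\hat K_\beta(k)}=\frac{\sinh\mu}{\cosh(2\pi k/\beta)+e^{-\mu}}
=\frac{\sinh\mu}{1+e^{-\mu}}\prod_{j\ge1}\frac{\lambda_j^2}{\lambda_j^2+k^2},\qquad\lambda_j>0 .
\end{equation}
The product is the Hadamard factorization of the denominator. This is an even entire function of order one, and all its zeros are imaginary because $0<e^{-\mu}<1$. Products of this form are familiar from the theory of total positivity \cite{Sc}, and each factor will give two steps of an interlacing array. Truncating the product gives kernels which converge uniformly to $K_\beta$, by dominated convergence. Also $K_\beta\to K_0$ locally uniformly as $\beta\to0$. It is therefore enough to show that $J(K;\cdot)$ is log-concave when
\begin{equation}\label{rational}
\hat K=\frac{\Lambda}{1+\Lambda},\qquad\Lambda(k)=C\prod_{j=1}^M\frac1{\lambda_j^2+k^2},\qquad C>0,\quad M\ge2 .
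\end{equation}
We shall use Pr\'ekopa's theorem \cite{Pr}, that integrating a log-concave function over some of its variables leaves a log-concave function. This requires a fixed number of levels, so we first work on a ring of length $\ell$.

Let $\mathcal C=\{x\in\mathbb R^N:x_1<\dots<x_N<x_1+\ell\}$, and let $\sigma x=(x_2,\dots,x_N,x_1+\ell)$. The set $\mathcal C_0=\{0\le x_1<\dots<x_N<\ell\}$ is a fundamental domain for $\sigma$. Define a kernel on $\mathcal C$ by
$$
T_\lambda(y,x)=e^{-\lambda\sum_i(y_i-x_i)}\quad\text{if }x_1<y_1<x_2<\dots<x_N<y_N<x_1+\ell,
$$
and $T_\lambda(y,x)=0$ otherwise. It is log-concave in $(y,x)$, being the exponential of a linear function on a convex set. By Pr\'ekopa's theorem the kernel of
$$
W=T_{\lambda_1}^*T_{\lambda_1}\cdots T_{\lambda_M}^*T_{\lambda_M}
$$
is log-concave as well.

We compute $W(x,x)$ from a determinant formula of the kind used for interlacing on the circle in ref.~\cite{MOW}. Introduce a twist $\theta\in[0,2\pi)$, and put $\xi=(-1)^{N-1}e^{i\theta}$ and $\eta_\lambda=e^{-\lambda\ell-i\theta}$. Let $G_\lambda(x)=e^{-\lambda x}$ on $(0,\ell)$, extended by $G_\lambda(x+\ell)=e^{i\theta}G_\lambda(x)$. For $k\in\Gamma_\theta=(2\pi\mathbb Z+\theta)/\ell$, convolution with $G_\lambda$ over one period multiplies $e^{ikx}$ by $(1-\eta_\lambda)/(\lambda+ik)$. If no $y_i$ coincides with an $x_j$ modulo $\ell$, then
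\begin{equation}\label{interlace}
\det[G_\lambda(y_i-x_j)]=(1-\eta_\lambda)^{N-1}\,T_\lambda^\xi(y,x),\qquad
T^\xi(y,x):=\sum_{l\in\mathbb Z}\xi^{-l}\,T(\sigma^ly,x).
\end{equation}
To see this, note that both sides are multiplied by $\xi$ under $y\to\sigma y$. We may thus assume that all $y_i$ lie in $(x_1,x_1+\ell)$, and then only $l=0$ can contribute. If $x$ and $y$ do not interlace, two of the $y_i$ lie in the same gap of $x$, and the corresponding rows are proportional. If they interlace, the matrix element is $e^{-\lambda(y_i-x_j)}$ times $1$ for $j\le i$ and times $\eta_\lambda$ for $j>i$. Removing the exponentials and subtracting consecutive rows leaves $(1-\eta_\lambda)^{N-1}$.

Since $T_\lambda(\sigma y,\sigma x)=T_\lambda(y,x)$, the map $T\mapsto T^\xi$ preserves adjoints and turns composition over $\mathcal C$ into composition over $\mathcal C_0$. By Andr\'eief's identity, the composition of determinants over $\mathcal C_0$ is the determinant of the composed kernels. With $\omega(\theta)=\prod_j|1-\eta_{\lambda_j}|^2$ we get, for every $x\in\mathcal C$,
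$$
W^\xi(x,x)=C^{-N}\omega(\theta)\det\Big[\frac1\ell\sum_{k\in\Gamma_\theta}\Lambda(k)e^{ik(x_i-x_j)}\Big].
$$
The left hand side is a finite sum over winding numbers $l$, and such a sum need not be log-concave. Averaging over the twist removes every term except $l=0$. Expanding the determinant by the Cauchy--Binet formula, we find
\begin{equation}\label{mixture}
W(x,x)=C^{-N}\int_0^{2\pi}\frac{d\theta}{2\pi}\,\omega(\theta)\sum_{\Omega\subset\Gamma_\theta,\ |\Omega|=N}\ \det[K_\Omega(x_i-x_j)]\prod_{k\in\Omega}\Lambda(k),
\end{equation}
where $K_\Omega(x)=\ell^{-1}\sum_{k\in\Omega}e^{ikx}$.

Eq.~\eqref{mixture} has a direct probabilistic meaning. Choose $\theta$ and a finite set $\Omega\subset\Gamma_\theta$ with weight proportional to $\omega(\theta)\prod_{k\in\Omega}\Lambda(k)$. Then place $|\Omega|$ levels on the ring according to the projection kernel $K_\Omega$. Conditioned on $|\Omega|=N$, the levels have joint density proportional to $W(x,x)$. For $N>m$, the conditional average of $J(K_\Omega;x_0,\dots,x_m)$ is obtained from this density by integrating the other levels, in increasing order, between $x_m$ and $x_0+\ell$. It is therefore log-concave on $x_0<\dots<x_m<x_0+\ell$, for every such $N$.

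It remains to let $\ell\to\infty$. Without the conditioning, and for given $\theta$, the momenta $k\in\Gamma_\theta$ belong to $\Omega$ independently with probabilities $\hat K(k)$. The means of $K_\Omega(x)$ and of its derivative are then Riemann sums, which converge to $K(x)$ and its derivative, uniformly in $\theta$ and locally uniformly in $x$. The variances are at most $\ell^{-2}\sum_k(1+k^2)\hat K(k)$, which is $O(1/\ell)$ because $M\ge2$. By Sobolev's inequality $K_\Omega\to K$ locally uniformly, in probability.

Let $\delta$ be a bounded metric for locally uniform convergence, so that $\av{\delta(K_\Omega,K)}\to0$. For each $\ell$ there is an $N$ for which the average of $\delta(K_\Omega,K)$ conditioned on $|\Omega|=N$ does not exceed its full average. With this choice $N/\ell=K_\Omega(0)\to K(0)>0$, and the conditional average of $J(K_\Omega;\cdot)$ tends pointwise to $J(K;\cdot)$ by bounded convergence. A pointwise limit of log-concave functions is log-concave, and (B) is proved. Since $Ce^{-bk^2}$ is the decreasing limit of $C(1+bk^2/M)^{-M}$, the same conclusion holds for free fermions at finite temperature, that is, for the bulk of the grand canonical version of the model of ref.~\cite{MNS}.

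We can now count the crossings. The densities $P_\beta(s)$ and $e^{-s}$ have the same mass and the same mean, and they are different, since $P_\beta(0)=0$. Their difference must therefore change sign at least twice. By (B) the function $\ln P_\beta(s)+s$ is concave. It thus has exactly two zeros $s_-<s_+$, and is positive precisely between them.

To locate the zeros, let $\mathcal R_s(x,y)$ be the kernel of $K(1-K)^{-1}$, with $K=K_\beta$ restricted to $[0,s]$, and put $r(s)=\mathcal R_s(0,s)$. We use the standard identities $(\ln E_\beta)'=-\mathcal R_s(s,s)$ and $\partial_s\mathcal R_s(x,y)=\mathcal R_s(x,s)\mathcal R_s(s,y)$ \cite{TW}. By reflection $\mathcal R_s(s,s)=\mathcal R_s(0,0)$, so that $(\ln E_\beta)''=-r^2$, with $E_\beta(0)=-E_\beta'(0)=1$. Since $P_\beta=E_\beta''$ by Eq.~\eqref{palm},
\begin{equation}\label{logratio}
\ln\big(e^sP_\beta(s)\big)=\ln\Big[\Big(1+\int_0^sr(t)^2dt\Big)^2-r(s)^2\Big]-\int_0^s(s-t)\,r(t)^2dt .
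\end{equation}
Write $g(y)=y/\sinh y$, so that $K_\beta(x)=g(\beta x/2)\sin(\pi x)/\pi x$, and let $C$ now denote absolute constants. We have $|K_\beta(x)|\le Ce^{-\beta|x|/3}$, and hence $\int|K_\beta(x)|e^{\beta|x|/4}dx\le C/\beta$. The $n$th term of the Neumann series for $r(s)$ is therefore at most $C(C/\beta)^{n-1}e^{-\beta s/4}$ in absolute value. The first term differs from $g(\beta s/2)$ by at most $Cs^2e^{-\beta s/3}$. For large $\beta$ it follows that, uniformly in $s\ge0$,
$$
r(s)=g(\beta s/2)+O\big(\beta^{-1}e^{-\beta s/4}\big).
$$
Using $\int_0^\infty g^2dy=\pi^2/6$ and $\int_0^\infty yg^2dy=3\zeta(3)/2$, we obtain
$$
a_0:=\int_0^\infty r^2dt=\frac{\pi^2}{3\beta}+O(\beta^{-2}),\qquad
a_1:=\int_0^\infty tr^2dt=\frac{6\zeta(3)}{\beta^2}+O(\beta^{-3}).
$$
For any fixed $s_0>0$, Eq.~\eqref{logratio} then gives, uniformly in $s\ge s_0$,
\begin{equation}\label{large}
\begin{split}
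\ln\big(e^sP_\beta(s)\big)&=2\ln(1+a_0)-sa_0+a_1+O(e^{-\beta s_0/2})\\
&=a_0\Big[2-s-\frac{c_*}{\beta}+O(\beta^{-2})\Big],
\end{split}
\end{equation}
because $a_0-a_1/a_0=c_*/\beta+O(\beta^{-2})$. This proves Eq.~\eqref{splus}. As $s_0$ is arbitrary, it also shows that $s_-\to0$.

Finally fix $s>0$. The kernel is analytic in $\beta$ near every $\beta\ge0$, uniformly for $|x|\le s$. The series \eqref{J} converges uniformly by Hadamard's bound, so $P_\beta(s)$ is analytic in $\beta$ there as well. By Eq.~\eqref{large} it tends to $e^{-s}$ as $\beta\to\infty$, but differs from $e^{-s}$ for all sufficiently large $\beta$. (At $s=2$ this uses $c_*\ne0$.) It is thus not constant, and the solutions of $P_\beta(s)=p$ form a bounded set without accumulation points. This completes the proof of (C). In particular, no interval of values of $\beta$, however short, has a common crossing point with $s>0$.

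The drift of the crossing is easy to miss on a plot. With the Wigner surmise in place of the exact $P_0$ one estimates $s_+\approx1.81$ at $\beta=0$, only about ten percent below the limit $2$ at the Poisson end. For locating a given spectrum within the transition, a measure that needs no special value of $s$ is the gap probability $E_\beta(s)=\int_s^\infty(t-s)P_\beta(t)\,dt$, which increases strictly with $\beta$ at every $s>0$. The last part of (A) fits the experiment proposed in ref.~\cite{BCM}, where the signal comes from many small metallic particles. If their spectra are independent and described by Eq.~\eqref{kernel} with a common $\beta$, then every convex measure of the fluctuations of a level count, taken with a nonnegative response function, grows with $\beta$. We have not determined whether that part of (A) holds for a single spectrum, nor whether two spacing curves with finite $\beta$ always cross exactly twice.

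\end{document}
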